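# A Short Convergence Proof for Serverless Federated AUPRC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Hu, Pei and Huang (KDD 2023) introduced the algorithm SLATE-M for maximizing the area under the precision-recall curve (AUPRC) on a network of $N$ nodes without a server. Their main theorem gives a sample complexity of $O(N^{-1}\varepsilon^{-5})$ per node, and its proof solves four coupled error recursions. We give a short, self-contained proof that needs none of them. The errors are written exactly as convolutions and compared with one quantity, the mean squared step of the iterates. Every constant is matched or improved, and one of the three step-size conditions is dropped.

We also settle a discrepancy in the original paper, whose proof treats inner mini-batches as independent while its pseudocode shares them. The bound holds for all batch sizes under independent sampling. Under shared sampling it holds once the inner batch is large enough, which covers the $O(N^{-1}\varepsilon^{-5})$ regime, and it is false without some such restriction.

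## 1 Introduction

When positive examples are rare, AUPRC says more about a classifier than accuracy does. When the examples also belong to several parties, it is useful to optimize AUPRC by exchanging messages between neighbors only. Wu et al. [1] modeled this task as conditional stochastic optimization and proposed SLATE-M, which combines a biased gradient oracle, recursive momentum and gradient tracking. Their main result, [1, Theorem 2], is an explicit bound on the mean squared gradient along the averaged iterates.

The existing proof meets three difficulties. First, the momentum estimator is conditionally biased, and its error is followed by two recursions, one for the nodes and one for their average. Second, the consensus error depends on the tracking error. This adds two more recursions and a delicate cross term. Third, the four recursions feed into each other and must be summed and eliminated in turn. This leads to the question: **Can the full guarantee for SLATE-M be proved without this system of recursions?**

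We show that it can. Our contributions are as follows.

- We reduce the analysis to one variance estimate and one convolution estimate, both in terms of the steps $\mathbf x_t-\mathbf x_{t-1}$. The descent inequality then absorbs the steps. Neither the tracking error nor the estimator error of an individual node is ever bounded.
- We recover the bound of [1] with smaller network terms and one step-size condition fewer.
- We treat shared inner batches, for which a variance computation in [1] is not valid. We prove the bound when the inner batch is a large enough multiple of the outer batches, and we give a counterexample to the unrestricted statement.

The proof consists of Lemma 2 and Appendices A and B. Appendix C deals only with the sampling discrepancy.

## 2 Related Work

### 2.1 AUPRC Maximization

Qi et al. [2] and Wang et al. [3] analyzed stochastic AUPRC maximization on one machine. Hu et al. [4] studied biased gradients for conditional stochastic optimization, and parts (a) and (b) of Lemma 1 below are their estimates, which we reprove. The serverless problem was posed in [1]. That paper also analyzes a slower method without momentum, SLATE, which we do not discuss.

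### 2.2 Serverless Variance Reduction

The momentum estimator in SLATE-M is that of Cutkosky and Orabona [5]. Xin, Khan and Kar [6] combined it with gradient tracking, and the four-recursion proof in [1] follows theirs. These two are the closest earlier proofs of the theorem. Related analyses of proximal [7] and biased [8] momentum tracking also keep separate recursions for the consensus, tracking and estimator errors.

### 2.3 Unrolled Analysis of Gradient Tracking

Our tools have precedents for gradient tracking without momentum. Nedić, Olshevsky and Shi [9] close a loop of inequalities between norms of whole sequences. Koloskova, Lin and Stich [10] unroll the consensus dynamics and separate the martingale noise. Closest in technique, Alghunaim, Cai and Sayed [11] write the disagreement as an exact convolution for strongly convex problems. They control the drift by the $\ell_1$ norm of the kernel and the noise by its $\ell_2$ norm.

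We use the same two norms. What we add is that the increments of the momentum error are a martingale difference sequence passed through a filter of $\ell_1$ norm at most $2$, whatever the momentum coefficient. Together with the use of the step as the only unknown, this makes the recursions unnecessary.

## 3 Preliminary

### 3.1 Serverless Multi-Party Collaborative Learning

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. A bold vector $\mathbf a_t\in\mathbb R^{Nd}$ stacks local vectors $a_{n,t}\in\mathbb R^d$, whose average is $\bar a_t$.

The network is described by a doubly stochastic matrix $\underline{\mathbf W}$. Put
$$\mathbf W=\underline{\mathbf W}\otimes\mathbf I_d,\qquad \mathbf J=\tfrac1N\mathbf 1\mathbf 1^\top\otimes\mathbf I_d,\qquad \mathbf P=\mathbf W-\mathbf J,$$
and assume $\lambda=\|\mathbf P\|<1$. Symmetry of $\underline{\mathbf W}$ is not needed.

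### 3.2 AUPRC

Node $n$ has a data distribution $\mathcal D_n$, and $\mathcal D_n^+$ is the distribution of its positive examples. Given a score function $h$, a margin $s$, and examples $\xi=(z,1)$ and $\xi'=(z',y')$, let
$$\ell(x;z,z')=\max\{s-h(x;z)+h(x;z'),0\}^2,\qquad g(x;\xi,\xi')=\ell(x;z,z')\begin{bmatrix}\mathbb I(y'=1)\\1\end{bmatrix}.$$
With $f(u)=-u_1/u_2$, the objective of [1] is
$$F=\frac1N\sum_{n=1}^NF_n,\qquad F_n(x)=\mathbb E_{\xi\sim\mathcal D_n^+}f\big(\mathbb E_{\xi'\sim\mathcal D_n}g(x;\xi,\xi')\big).$$
An *inner batch* $\mathcal B$ consists of $m$ independent samples from $\mathcal D_n$, drawn independently of $\xi$. Define
$$\hat F(x;\xi,\mathcal B)=f\Big(\frac1m\sum_{\xi'\in\mathcal B}g(x;\xi,\xi')\Big),\qquad \hat F_n(x)=\mathbb E\hat F(x;\xi,\mathcal B).$$

## 4 Algorithm

At iteration $t$, node $n$ draws $k$ independent samples $\xi^i\sim\mathcal D_n^+$, where $k=B$ for $t=0$ and $k=b$ afterwards. It forms
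$$\phi_{n,t}(x)=\frac1k\sum_{i=1}^k\nabla\hat F(x;\xi^i,\mathcal B^i),\qquad\text{so that}\quad \mathbb E\phi_{n,t}(x)=\nabla\hat F_n(x).$$
Draws are independent across nodes and iterations. Sampling is *independent* if the inner batches $\mathcal B^1,\dots,\mathcal B^k$ are independent, and *shared* if they are equal. The pseudocode in [1] uses shared sampling. The proof in [1] divides variances by $b$ and $B$, as is valid for independent sampling. We cover both.

**SLATE-M [1].** All nodes start at the same point $\bar x_0$. Set $u_{n,0}=\phi_{n,0}(\bar x_0)$ and $\mathbf u_{-1}=\mathbf v_{-1}=0$, and iterate
$$u_{n,t}=\phi_{n,t}(x_{n,t})+(1-\alpha)\big(u_{n,t-1}-\phi_{n,t}(x_{n,t-1})\big)\qquad(t\ge1),\tag{1}$$
$$\mathbf v_t=\mathbf W(\mathbf v_{t-1}+\mathbf u_t-\mathbf u_{t-1}),\qquad \mathbf x_{t+1}=\mathbf W(\mathbf x_t-\eta\mathbf v_t)\qquad(t\ge0).\tag{2}$$
The momentum coefficient satisfies $0<\alpha\le1$, as the proof in [1] also requires. We write $\nabla\hat{\mathbf F}_t$ for the stack of the vectors $\nabla\hat F_n(x_{n,t})$.

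## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1.** There are constants $0<C<M$ with $C\le\ell\le M$. Both $\ell$ and $\nabla\ell$ are Lipschitz in $x$, uniformly over the data.

It follows that $-1\le F\le0$ and that $g$ takes values in the compact convex set
$$\Omega=\{u:0\le u_1\le u_2,\ C\le u_2\le M\}.$$
We fix the following positive constants.

- $L_f,S_f,R_f$ bound the first three derivatives of $f$ on $\Omega$.
- $L_g,S_g$ are Lipschitz constants of $g$ and $\nabla g$ in $x$.
- $\sigma_g^2$ bounds the variance of $g(x;\xi,\xi')$ over $\xi'$.

Put
$$G=L_fL_g,\qquad S_F=L_fS_g+S_fL_g^2,\qquad \kappa=\Big(4+2M\max\Big\{\frac{S_f}{L_f},\frac{R_f}{S_f}\Big\}\Big)^2.$$
The constants $R_f$ and $\kappa$ are used only for shared sampling.

This is the setting in which the constants of [1] are defined. The lower bound on $\ell$ is printed there only for $z'=z$. However, $L_f$ is applied there to arbitrary mini-batch averages, and $\|\nabla f(u)\|\ge1/u_2$, so a finite $L_f$ already requires the lower bound for all pairs.

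**Lemma 1.** *Under Assumption 1 the following hold.*

*(a) The gradients of $\hat F(\cdot;\xi,\mathcal B)$, $\hat F_n$ and $F_n$ have norm at most $G$ and are $S_F$-Lipschitz.*

*(b) $\|\nabla\hat F_n(x)-\nabla F_n(x)\|^2\le L_g^2S_f^2\sigma_g^2/m$ for all $x$.*

*(c) Suppose that sampling is independent, or that it is shared and $m\ge\kappa k$. Then for all $x,x'$ and $a\in[0,1]$,*
$$\operatorname{Var}\big(\phi_{n,t}(x)-(1-a)\phi_{n,t}(x')\big)\le\frac{3}{2k}\big(aG+S_F\|x-x'\|\big)^2.$$

### 5.2 The Communication Mechanism as a Convolution

Fix $T\ge1$. For a random sequence $\mathbf a=(\mathbf a_0,\dots,\mathbf a_{T-1})$, define
$$\|\mathbf a\|_T^2=\frac1{NT}\sum_{t=0}^{T-1}\mathbb E\|\mathbf a_t\|^2,\qquad \mathsf Z\mathbf a=(0,\mathbf a_0,\dots,\mathbf a_{T-2}),\qquad \Delta=\mathbf I-\mathsf Z.$$
Matrices act term by term, so $\|\mathbf J\mathbf a\|_T^2=\frac1T\sum_t\mathbb E\|\bar a_t\|^2$. The delay $\mathsf Z$ does not increase the norm. It is nilpotent, so all power series in $\mathsf Z$ are finite sums.

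The scaled consensus error and the scaled step are
$$\mathbf c_t=(\mathbf x_t-\mathbf J\mathbf x_t)/\eta,\qquad \boldsymbol\delta_t=(\mathbf x_t-\mathbf x_{t-1})/\eta,\qquad\text{with }\boldsymbol\delta_0=0.$$

**Lemma 2.** *The iterates satisfy $\bar x_{t+1}=\bar x_t-\eta\bar u_t$. Moreover,*
$$\mathbf c=-\mathsf K\Delta\mathbf u,\qquad\text{where }\ \mathsf K=\sum_{j\ge1}j\,\mathbf P^{j+1}\mathsf Z^j,\tag{3}$$
$$\|\boldsymbol\delta\|_T^2\le\|\mathbf J\mathbf u\|_T^2+4\|\mathbf c\|_T^2.\tag{4}$$

*Proof.* Multiplying (2) by $\mathbf J$ gives $\bar v_t=\bar u_t$ by induction, and hence the first claim. Next multiply (2) by $\mathbf I-\mathbf J$, and put $\tilde{\mathbf v}=(\mathbf I-\mathbf J)\mathbf v$. Since $(\mathbf I-\mathbf J)\mathbf W=\mathbf P=\mathbf P(\mathbf I-\mathbf J)$ and $\mathbf c_0=0$,
$$(\mathbf I-\mathbf P\mathsf Z)\tilde{\mathbf v}=\mathbf P\Delta\mathbf u,\qquad(\mathbf I-\mathbf P\mathsf Z)\mathbf c=-\mathbf P\mathsf Z\tilde{\mathbf v}.$$
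Thus $\mathbf c=-\mathbf P^2\mathsf Z(\mathbf I-\mathbf P\mathsf Z)^{-2}\Delta\mathbf u$, which is (3). Finally, $\boldsymbol\delta=-\mathsf Z\mathbf J\mathbf u+\Delta\mathbf c$ is an orthogonal sum, which gives (4). ∎

### 5.3 Convergence Analysis of SLATE-M

**Theorem 1.** *Let Assumption 1 hold. Suppose that sampling is independent, or that it is shared and $m\ge\kappa\max\{b,B\}$. If*
$$0<\eta\le\frac1{S_F}\min\Big\{\frac14,\frac{(1-\lambda^2)^2}{90\lambda^2}\Big\},\qquad \alpha=\frac{72S_F^2\eta^2}{Nb},\tag{5}$$
*then for every $T\ge1$ the iterates of SLATE-M satisfy*
$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le{}&\frac{2\,\mathbb E[F(\bar x_0)-F(\bar x_T)]}{\eta T}+\frac{3L_g^2S_f^2\sigma_g^2}{m}+\frac{3G^2}{\alpha NBT}+\frac{6\alpha G^2}{Nb}\\&+\frac{\lambda^4}{(1-\lambda^2)^3}\Big(\frac{96G^2}{BT}+\frac{192\alpha^2G^2}{b}+\frac{48\|\nabla\hat{\mathbf F}_0\|^2}{NT}\Big).\end{aligned}\tag{6}$$

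**Remark 1.** The first four terms of (6) are those of [1, Theorem 2]. In the last three, the coefficients $96\lambda^2$, $256\lambda^2$ and $64\lambda^4$ of [1] become $96\lambda^4$, $192\lambda^4/b$ and $48\lambda^4$. The further condition $\eta S_F\le\sqrt{1-\lambda^2}/(12\sqrt7\lambda)$ of [1] is not needed.

**Corollary 1.** *In Theorem 1, fix $b$ and let $T\ge N^2\max\{1,10^3\lambda^6/(1-\lambda^2)^6\}$. Take $\eta=(N^2/T)^{1/3}/(9S_F)$ and $B=\lceil(T/N^2)^{1/3}\rceil$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2=O\Big(\frac1{(NT)^{2/3}}+\frac1m+\frac{\lambda^4}{(1-\lambda^2)^3T}\Big).$$

*Proof.* The lower bound on $T$ gives (5), with $\alpha=8N^{1/3}/(9bT^{2/3})\le T^{-1/2}$. Substitute in (6) and use $\|\nabla\hat{\mathbf F}_0\|^2\le NG^2$. ∎

**Remark 2.** For small $\varepsilon$, the choices $m=\Theta(\varepsilon^{-2})$ and $T=\Theta(N^{-1}\varepsilon^{-3})$ make this bound at most $\varepsilon^2$, with $O(N^{-1}\varepsilon^{-5})$ samples per node. Here $b=O(1)$ and $B=O(\varepsilon^{-1})$, so $m\ge\kappa\max\{b,B\}$ holds automatically. The complexity claimed in [1] is therefore valid for both kinds of sampling.

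For shared sampling, the restriction on the batch sizes cannot simply be deleted.

**Proposition 1.** *There are an instance with $N=1$ satisfying Assumption 1, and parameters satisfying (5), for which SLATE-M with shared sampling violates (6). Since $\lambda=0$ there, it also violates the bound printed in [1, Theorem 2].*

## 6 Conclusion

The guarantee for SLATE-M follows from an exact formula for the consensus error, one variance estimate and the descent inequality. The argument sharpens the network terms and removes a step-size condition. It uses the sampling scheme only through Lemma 1(c), which shows where sharing an inner batch has a cost.

## References

[1] X. Wu, Z. Hu, J. Pei, H. Huang. Serverless federated AUPRC optimization for multi-party collaborative imbalanced data mining. KDD 2023. arXiv:2308.03035.

[2] Q. Qi, Y. Luo, Z. Xu, S. Ji, T. Yang. Stochastic optimization of areas under precision-recall curves with provable convergence. NeurIPS 2021.

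[3] G. Wang, M. Yang, L. Zhang, T. Yang. Momentum accelerates the convergence of stochastic AUPRC maximization. arXiv:2107.01173, 2021.

[4] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS 2020.

[5] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.

[6] R. Xin, U. A. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML 2021. arXiv:2102.06752.

[7] G. Mancino-Ball, S. Miao, Y. Xu, J. Chen. Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization. arXiv:2211.11954, 2022.

[8] Q. Xu, Y. Liao, W. Fan, X. You, S. Dian. Improved convergence for decentralized stochastic optimization with biased gradients. arXiv:2604.08236, 2026.

[9] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. 27, 2017.

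[10] A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. NeurIPS 2021. arXiv:2202.03836.

[11] S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

[12] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. Ann. Statist. 14, 1986.

## A Supplementary Material

### A.1 Basic Lemmas

*Proof of Lemma 1.* Let $\hat g$ be the average of $g$ over $\mathcal B$, and let $\bar g=\mathbb E[\hat g\mid\xi]$. Both map into $\Omega$, are $L_g$-Lipschitz, and have $S_g$-Lipschitz Jacobians.

(a) The gradient $\nabla\hat g^\top\nabla f(\hat g)$ has norm at most $L_gL_f$ and Lipschitz constant at most $S_gL_f+L_g^2S_f$. The same is true with $\bar g$ in place of $\hat g$. Expectations preserve both bounds.

(b) Since $\mathbb E[\nabla\hat g\mid\xi]=\nabla\bar g$,
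$$\|\nabla\hat F_n-\nabla F_n\|=\big\|\mathbb E\,\nabla\hat g^\top\big(\nabla f(\hat g)-\nabla f(\bar g)\big)\big\|\le L_gS_f\,\mathbb E\|\hat g-\bar g\|\le\frac{L_gS_f\sigma_g}{\sqrt m}.$$

(c) The vector in question is the average of $k$ copies of
$$\psi=\nabla\hat F(x;\xi,\mathcal B)-(1-a)\nabla\hat F(x';\xi,\mathcal B).$$
By (a), $\|\psi\|\le r:=aG+S_F\|x-x'\|$. For independent sampling the variance is therefore at most $r^2/k$. Shared sampling is treated in Appendix C.1. ∎

Call a sequence $\mathbf a$ *uncorrelated* if $\mathbb E[\mathbf a_t\mathbf a_{t'}^\top]=0$ whenever $t\ne t'$.

**Lemma 3.** *Let $\mathsf A=\sum_jA_j\mathsf Z^j$ with deterministic matrices $A_j$.*

*(a) For every $\mathbf a$, $\ \|\mathsf A\mathbf a\|_T\le\big(\sum_j\|A_j\|\big)\|\mathbf a\|_T$.*

*(b) For uncorrelated $\mathbf a$, $\ \|\mathsf A\mathbf a\|_T^2\le\big(\sum_j\|A_j\|^2\big)\|\mathbf a\|_T^2$.*

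*Proof.* The summand $A_j\mathsf Z^j\mathbf a$ has norm at most $\|A_j\|\|\mathbf a\|_T$. Part (a) is the triangle inequality. In (b) the summands are orthogonal. ∎

We also use the Cauchy–Schwarz inequality with weights $\frac13+\frac16+\frac12=1$:
$$(a_1+a_2+a_3)^2\le3a_1^2+6a_2^2+2a_3^2.\tag{7}$$

## B Proof for the SLATE-M Algorithm

### B.1 Proofs of the Intermediate Lemmas

Assume the hypotheses of Theorem 1. Define the estimator error $\mathbf e_t=\mathbf u_t-\nabla\hat{\mathbf F}_t$ and the fresh noise $\boldsymbol\zeta=\mathbf e-(1-\alpha)\mathsf Z\mathbf e$. Then
$$\mathbf e=\sum_{j\ge0}(1-\alpha)^j\mathsf Z^j\boldsymbol\zeta,\qquad \Delta\mathbf e=\mathsf Q\boldsymbol\zeta,\quad\text{where }\ \mathsf Q=\mathbf I-\alpha\sum_{j\ge1}(1-\alpha)^{j-1}\mathsf Z^j.\tag{8}$$
The coefficients of $\mathsf Q$ are scalars whose absolute values sum to at most $2$. Put
$$\nu=\frac{G^2}{BT}+\frac{2\alpha^2G^2}{b},\qquad H=\frac{\|\nabla\hat{\mathbf F}_0\|^2}{NT}.$$
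All norms below are finite because the sampled gradients are bounded.

**Lemma 4 (noise).** *The sequence $\boldsymbol\zeta$ is uncorrelated, and*
$$2\|\boldsymbol\zeta\|_T^2\le3\nu+\frac{6\eta^2S_F^2}{b}\|\boldsymbol\delta\|_T^2,\qquad 2\|\mathbf J\mathbf e\|_T^2\le\frac{3\nu}{\alpha N}+\frac1{12}\|\boldsymbol\delta\|_T^2.$$

*Proof.* For $t\ge1$, condition on all draws before iteration $t$. They determine $\mathbf x_t$ and $\mathbf x_{t-1}$. By (1), $\zeta_{n,t}$ equals
$$\phi_{n,t}(x_{n,t})-(1-\alpha)\phi_{n,t}(x_{n,t-1})$$
minus its conditional mean. Likewise, $\zeta_{n,0}$ is $\phi_{n,0}(\bar x_0)$ minus its mean. So the vectors $\zeta_{n,t}$ are conditionally centered and conditionally independent over $n$. Hence $\boldsymbol\zeta$ and $\mathbf J\boldsymbol\zeta$ are uncorrelated, and $\|\mathbf J\boldsymbol\zeta\|_T^2=\|\boldsymbol\zeta\|_T^2/N$.

Apply Lemma 1(c), with $a=1$ and $x'=x$ for $t=0$, and with $a=\alpha$ for $t\ge1$:
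$$\mathbb E\|\zeta_{n,0}\|^2\le\frac{3G^2}{2B},\qquad \mathbb E\|\zeta_{n,t}\|^2\le\frac3b\big(\alpha^2G^2+\eta^2S_F^2\,\mathbb E\|\delta_{n,t}\|^2\big).$$
Averaging over $n$ and $t$ gives the first inequality. By (8) and Lemma 3(b),
$$\|\mathbf J\mathbf e\|_T^2\le\sum_{j\ge0}(1-\alpha)^{2j}\,\|\mathbf J\boldsymbol\zeta\|_T^2\le\frac{\|\boldsymbol\zeta\|_T^2}{\alpha N}.$$
The second inequality follows because $\alpha Nb=72\eta^2S_F^2$. ∎

**Lemma 5 (consensus).**
$$\|\mathbf c\|_T^2\le\frac16\|\boldsymbol\delta\|_T^2+\frac{12\lambda^4}{(1-\lambda^2)^3}(H+2\nu).$$

*Proof.* For $\mathsf K$, the two sums in Lemma 3 are at most
$$K_1=\sum_{j\ge1}j\lambda^{j+1}=\frac{\lambda^2}{(1-\lambda)^2}\le\frac{4\lambda^2}{(1-\lambda^2)^2},\qquad K_2^2=\sum_{j\ge1}j^2\lambda^{2j+2}=\frac{\lambda^4(1+\lambda^2)}{(1-\lambda^2)^3}.$$
Split $\Delta\mathbf u=\mathbf p+\mathbf q+\mathsf Q\boldsymbol\zeta$, where $\mathbf q=(\nabla\hat{\mathbf F}_0,0,\dots,0)$ and $\mathbf p=\Delta\nabla\hat{\mathbf F}-\mathbf q$. Lemma 3 bounds each part.

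- Smoothness gives $\|\mathbf p_t\|\le\eta S_F\|\boldsymbol\delta_t\|$, so $\|\mathsf K\mathbf p\|_T\le K_1\eta S_F\|\boldsymbol\delta\|_T$.
- The sequence $\mathbf q$ is uncorrelated, so $\|\mathsf K\mathbf q\|_T^2\le K_2^2H$.
- The operator $\mathsf Q$ commutes with $\mathsf K$, so $\|\mathsf K\mathsf Q\boldsymbol\zeta\|_T\le2\|\mathsf K\boldsymbol\zeta\|_T\le2K_2\|\boldsymbol\zeta\|_T$.

Use (3) and (7), and then Lemma 4 with $K_2\le K_1$ and $b\ge1$:
$$\begin{aligned}\|\mathbf c\|_T^2&\le3(K_1\eta S_F)^2\|\boldsymbol\delta\|_T^2+6K_2^2H+8K_2^2\|\boldsymbol\zeta\|_T^2\\&\le27(K_1\eta S_F)^2\|\boldsymbol\delta\|_T^2+6K_2^2(H+2\nu).\end{aligned}$$
By (5), $27(K_1\eta S_F)^2\le27(4/90)^2<1/6$. Also $K_2^2\le2\lambda^4/(1-\lambda^2)^3$. ∎

### B.2 Proof of Theorem 1

Since $F$ is $S_F$-smooth and $\bar x_{t+1}=\bar x_t-\eta\bar u_t$,
$$F(\bar x_{t+1})\le F(\bar x_t)-\eta\langle\nabla F(\bar x_t),\bar u_t\rangle+\tfrac12\eta^2S_F\|\bar u_t\|^2.$$
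Writing the inner product in terms of squared norms and using $\eta S_F\le\frac14$, we get
$$\|\nabla F(\bar x_t)\|^2\le\frac2\eta\big(F(\bar x_t)-F(\bar x_{t+1})\big)-\frac34\|\bar u_t\|^2+\|\nabla F(\bar x_t)-\bar u_t\|^2.\tag{9}$$
The last vector splits into bias, disagreement and noise:
$$\nabla F(\bar x_t)-\bar u_t=\frac1N\sum_n\big(\nabla F_n-\nabla\hat F_n\big)(\bar x_t)+\frac1N\sum_n\big(\nabla\hat F_n(\bar x_t)-\nabla\hat F_n(x_{n,t})\big)-\bar e_t.$$
By Lemma 1(a,b), inequality (7) and $6\eta^2S_F^2\le\frac38$,
$$\|\nabla F(\bar x_t)-\bar u_t\|^2\le\frac{3L_g^2S_f^2\sigma_g^2}{m}+\frac{3}{8N}\|\mathbf c_t\|^2+2\|\bar e_t\|^2.$$
Insert this in (9), take expectations, average over $t$, and apply Lemma 4:
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\,\mathbb E[F(\bar x_0)-F(\bar x_T)]}{\eta T}+\frac{3L_g^2S_f^2\sigma_g^2}{m}+\frac{3\nu}{\alpha N}+R,$$
where
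$$R=\frac38\|\mathbf c\|_T^2+\frac1{12}\|\boldsymbol\delta\|_T^2-\frac34\|\mathbf J\mathbf u\|_T^2.$$
By (4) and then Lemma 5,
$$R\le\frac{27}8\|\mathbf c\|_T^2-\frac23\|\boldsymbol\delta\|_T^2\le4\Big(\|\mathbf c\|_T^2-\frac16\|\boldsymbol\delta\|_T^2\Big)\le\frac{48\lambda^4}{(1-\lambda^2)^3}(H+2\nu).$$
Substituting the values of $\nu$ and $H$ gives (6). ∎

## C Shared Inner Batches

### C.1 Proof of Lemma 1(c) for Shared Sampling

We use the Efron–Stein inequality [12], applied to each coordinate. It states that if $\psi$ is a square-integrable function of $m$ independent variables, and $\psi^{(j)}$ results from resampling the $j$-th variable, then
$$\operatorname{Var}\psi\le\tfrac12\sum_{j=1}^m\mathbb E\|\psi-\psi^{(j)}\|^2.$$

Keep $\psi$, $r$ and $\hat g$ from Appendix A.1, and fix $\xi$. Resampling one element of $\mathcal B$ changes $\hat g$ to $\hat g+w/m$, and
$$f(\hat g+w/m)-f(\hat g)=\frac1m\langle V,w\rangle,\qquad V=\int_0^1\nabla f(\hat g+\tau w/m)\,d\tau.$$
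As functions of $x$, the two factors obey the following bounds.

| | norm | norm of Jacobian | Lipschitz constant of Jacobian |
|---|---|---|---|
| $w$ | $2M$ | $2L_g$ | $2S_g$ |
| $V$ | $L_f$ | $S_fL_g$ | $S_fS_g+R_fL_g^2$ |

By the product rule, $\nabla\langle V,w\rangle$ has norm at most $2L_fL_g+2MS_fL_g\le\sqrt\kappa\,G$. Its Lipschitz constant is at most
$$2L_fS_g+4S_fL_g^2+2M(S_fS_g+R_fL_g^2)\le\sqrt\kappa\,S_F.$$
Thus $\|\psi-\psi^{(j)}\|\le\sqrt\kappa\,r/m$ for every $\xi$. The same bound holds after averaging over $\xi$, so Efron–Stein gives $\operatorname{Var}\mathbb E[\psi\mid\mathcal B]\le\kappa r^2/(2m)$.

Given $\mathcal B$, the $k$ copies of $\psi$ are independent. By the law of total variance, their average has variance at most
$$\frac{r^2}{k}+\frac{\kappa r^2}{2m}\le\frac{3r^2}{2k}.\qquad∎$$

### C.2 Proof of Proposition 1

With only one positive example, increasing $b$ lowers $\alpha$ but removes no noise. We show that the method then stalls.

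**The instance.** Let $N=d=s=1$, $x_0=0$ and $\omega\ge1$. With probability $1/2$, a sample is the unique positive point $z_+$, whose score is $0$. Otherwise it is a negative point $z$, uniform on $[0,2\pi)$, with score
$$h(x;z)=\sqrt{\ell_z(x)}-1,\qquad \ell_z(x)=3+\sin x+\omega^{-1}\sin(\omega x+z).$$
The losses are $1$ and $\ell_z(x)\in[1,5]$, so Assumption 1 holds. We have $F(x)=-1/(4+\sin x)$ and $F'(0)=1/16$. The constants $L_f,S_f,L_g,\sigma_g$ can be chosen independently of $\omega$, and $S_F=O(\omega)$.

Fix $m\ge2$ with $3L_g^2S_f^2\sigma_g^2/m\le1/2000$. Let $\eta=\theta/\omega$, where the constant $\theta>0$ is small enough that $\eta S_F\le1/4$ and $4\theta G\le\pi$. Implied constants below may depend on $m$ and $\theta$, but not on $\omega$.

Suppose that (6) holds for all $B$, all $T$ and all $b\ge5$. The iterates do not depend on $B$, and they depend on $b$ only through $\alpha$. Let $B\to\infty$ and then $b\to\infty$. By bounded convergence, the iterates with $\alpha=0$ satisfy
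$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,F'(x_t)^2\le\frac2{\eta T}+\frac1{2000}\qquad\text{for all }T.\tag{10}$$

**The estimator decays.** For $\alpha=0$ we have $x_{t+1}=x_t-\eta u_t$ and $u_{t+1}=(1-X_t)u_t$, where
$$X_t=\frac{\phi_{t+1}(x_t)-\phi_{t+1}(x_t-\eta u_t)}{u_t},\qquad |X_t|\le\eta S_F\le\frac14,$$
with $X_t=0$ if $u_t=0$. An inner batch with $p$ positives and negatives $z_1,\dots,z_{m-p}$ gives
$$\phi(x)=A(x)\sum_j\big(\cos x+\cos(\omega x+z_j)\big),\qquad A(x)=\frac{p}{\big(p+\sum_j\ell_{z_j}(x)\big)^2}.$$
In particular $0\le u_0\le G$, and so $u_t\ge0$ for all $t$. Since $A'=O(1)$ and $\ell_z(x)=3+\sin x+O(1/\omega)$, for $0<u_t\le4G$ we get
$$X_t=-\frac{p}{\big(p+(m-p)(3+\sin x_t)\big)^2}\cdot\frac{2\sin(\theta u_t/2)}{u_t}\sum_j\sin\big(\omega x_t-\tfrac12\theta u_t+z_j\big)+O(1/\omega).$$
Given the past, the main term has mean zero. Its second moment is at least the positive constant
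$$(2\theta/\pi)^2(4m)^{-4}\,\mathbb E[p^2(m-p)]/2.$$
Also $\sqrt{1-X}\le1-X/2-X^2/16$ for $|X|\le1/4$. Hence there is $\gamma\in(0,1)$, independent of $\omega$, such that for all large $\omega$,
$$\mathbb E\big[\sqrt{u_{t+1}}\mid\text{past}\big]\le(1-\gamma)\sqrt{u_t}\qquad\text{whenever }u_t\le4G.$$

**The iterates stall.** Let $\tau$ be the first time at which $u_t>4G$. Then $\sqrt{u_{\min\{t,\tau\}}}$ is a nonnegative supermartingale starting at or below $\sqrt G$, so $\Pr(\tau<\infty)\le1/2$. Moreover,
$$\mathbb E\sum_{t<\tau}u_t\le2\sqrt G\sum_{t\ge0}\mathbb E\big[\sqrt{u_t}\,\mathbb I(t<\tau)\big]\le2G\sum_{t\ge0}(1-\gamma)^t=\frac{2G}\gamma.$$
By Markov's inequality, with probability at least $1/4$ we have both $\tau=\infty$ and $\sum_tu_t\le8G/\gamma$. On this event $|x_t|\le8G\theta/(\gamma\omega)$ for all $t$. Fix $\omega$ so large that this forces $F'(x_t)\ge1/20$.

The left side of (10) is then at least $1/1600$ for every $T$, which contradicts (10) for large $T$. ∎
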